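\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\avg}{avg}

\title{Token Tracking: Decentralized Learning on Heterogeneous Data\\ with a Constant Number of Extra Bits per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing tracking methods cope with heterogeneous data by keeping auxiliary vectors as large as the model. Global Update Tracking avoids the doubled messages of gradient tracking, but it keeps this memory overhead. We propose \emph{Token Tracking}, which reduces both costs to a constant number of bits per parameter. Consider $n$ agents with $L$-smooth non-convex losses on $\mathbb R^d$, exact gradients and initial gap $\Delta$, on a directed, time-varying, doubly stochastic network with mixing time $\tau$. The algorithm finds an $\epsilon$-stationary point in $T=O(\tau(L\Delta/\epsilon^2+\log nd))$ rounds, however different the local data are, with high probability when $d\gg\log^2(nT)$. Each message has $O(d)$ bits, and each agent carries $d\log_2(L\Delta/\epsilon^2)+O(d)$ bits between rounds. We prove that this is within $O(d)$ bits of the memory needed merely to hold the answer. The leading term of $T$ matches the known lower bound for zero-respecting methods. The result extends to column-stochastic networks, with the bit counts averaged over agents, and to bounded gradient noise, with logarithmic factors in rounds and samples. On fixed graphs of bounded degree and spectral gap $\rho$, a second algorithm needs $O(L\Delta/(\sqrt\rho\,\epsilon^2))$ rounds after a logarithmic start-up. Its messages and extra memory have $O(d)$ expected bits on average over agents and rounds.
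\end{abstract}

\section{Introduction}

In decentralized learning, agents train a common model by exchanging messages with their neighbors. Decentralized SGD (DSGD) \cite{lian} and its version for directed graphs \cite{sgp} are attractive on small devices because an agent stores and sends only its model. Their rates, however, deteriorate with the dissimilarity $\zeta$ of the local gradients. Repeating the gossip step reduces this dependence to a factor logarithmic in $\zeta$, which multiplies the number of rounds \cite{yuan}.

Tracking methods remove that factor. Gradient Tracking (GT) \cite{next,diging} stores two more vectors and doubles the messages. Combined with repeated gossip, it is optimal in rounds up to logarithms \cite{luds}. $D^2$ \cite{d2} and SVL \cite{svl} send one vector, but they store a second one. Compressed methods \cite{choco,beer,anq} shorten the messages by keeping high-precision reference copies, so they store more still. Moniqua \cite{moniqua} compresses without such copies, but it inherits either the bias of DSGD or the auxiliary state of $D^2$. Recent work treats bandwidth constraints on fixed graphs \cite{tyurin} and time-varying directed graphs \cite{pulm,limits}, without aiming to minimize memory.

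Aketi, Hashemi and Roy \cite{gut} asked whether tracking can be had without communication overhead. Their Global Update Tracking (GUT) sends only model updates and reconstructs the neighbors' models from them. They list two additional model-sized buffers as a limitation, their convergence bound still contains $\zeta^2$, and directed or time-varying graphs are left as an extension. This suggests that the overhead can only be moved between the link and the memory. We therefore study the following question: \textit{can heterogeneity be removed, in the optimal number of rounds, by agents that store essentially nothing but their model?}

The answer is yes. Our algorithm, \emph{Token Tracking}, keeps the tracking variable on an integer lattice, where it can be moved between agents without any rounding error. Its mean is repeatedly extracted, so only a few tokens per parameter remain. The mean is large only when the global gradient is large. At those times the model does not need its low-order bits, and the mean takes their place.

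\subsection{Contributions}
Throughout, the losses are smooth, gradients are exact unless stated otherwise, and memory means the state carried between rounds.
\begin{itemize}
\item We prove that Token Tracking reaches $\|\nabla f\|\le\epsilon$ in $T=O(\tau(L\Delta/\epsilon^2+\log nd))$ rounds on directed time-varying networks, with no bound on the heterogeneity (Theorem~\ref{thm:main}). The failure probability is at most $3nT\exp(-\sqrt d)$. For doubly stochastic weights, every message and every agent's memory beyond one model have $O(d)$ bits. For column-stochastic weights this holds on average over agents.
\item We show that the memory is optimal up to an additive $O(d)$ among all algorithms (Proposition~\ref{prop:lower}). We also obtain linear convergence under the Polyak--\L{}ojasiewicz (PL) condition, and linear speedup up to logarithms for bounded noise with re-readable samples (Corollaries~\ref{cor:pl} and~\ref{cor:sgd}).
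\item On fixed graphs of bounded degree, we give an integer gossip scheme that is accelerated and has constant rounding error in mean square (Lemma~\ref{lem:wave}). It yields the optimal $\rho^{-1/2}$ dependence, with $O(d)$ expected bits on average over agents and rounds (Theorem~\ref{thm:fixed}).
\end{itemize}
To our knowledge, these are the first gossip methods with optimal round complexity whose extra memory per parameter is independent of the accuracy, the heterogeneity and the size of the network.

\section{Background}

The agents minimize
\begin{equation}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi\sim D_i}F_i(x;\xi),\qquad x\in\mathbb R^d,
\end{equation}
from a common starting point, which we take to be $0$. In round $t$, agent $j$ can send a message to agent $i$ if $(W_t)_{ij}>0$. The matrices $W_t$ are nonnegative and column-stochastic, and each agent knows its own column, as in push-sum \cite{kempe}. Rounds are synchronous, and the sequence $(W_t)$ does not depend on the algorithm's random choices.

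For a fixed doubly stochastic $W$ and local gradients $g_i^t$, the two basic updates are
\begin{align}
\text{DSGD:}\quad&x_i^{t+1}=\sum_jW_{ij}(x_j^t-\eta g_j^t),\\
\text{GT:}\quad&x_i^{t+1}=\sum_jW_{ij}(x_j^t-\eta y_j^t),\qquad y_i^t=\sum_jW_{ij}y_j^{t-1}+g_i^t-g_i^{t-1}.
\end{align}
GT works because $\sum_iy_i^t=\sum_ig_i^t$ at all times. Simply lowering its precision does not solve our problem. Any rounding error in this identity persists forever, and storing $g_i^{t-1}$ to accuracy $\epsilon$ takes about $\log_2(\zeta/\epsilon)$ bits per parameter.

We measure memory in bits, as in \cite{ws}. The \emph{state} of an agent is everything it carries from one round to the next. Its data, the public constants and the workspace used within a round are not counted. We write $|v|=\|v\|_2/\sqrt d$ for the root mean square of $v\in\mathbb R^d$, and $\rd v$ for the nearest integer vector. An integer vector can be stored in about $d\log_2(1+|v|)+O(d)$ bits (Lemma~\ref{lem:code}). A bar, or $\avg$, denotes the average over agents. Residues are centered, so they are representatives of least absolute value.

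\section{Token Tracking}

All agents hold the same model $x$, the same integer vector $m$ and the same current accuracy $\theta$. Agent $i$ also holds an integer residual $r_i$. Let $A$ be a large absolute constant, and let $g_i$ be agent $i$'s gradient at $x$. Put
\[
u=\frac{\theta}{80A\sqrt d},\qquad h_i=\rd{g_i/u}.
\]
The algorithm maintains
\begin{equation}\label{eq:inv}
\sum_ih_i=nm+\sum_ir_i,\qquad \avg|r_i|\le A .
\end{equation}
Hence $um$ approximates the global gradient. The large vectors $h_i$ are never stored. They are recomputed when needed from the current or the previous model.

Time is divided into \emph{windows} of $\tau$ rounds, and we use two communication primitives.
\begin{itemize}
\item \textsc{Flood} lasts one window. Each agent forwards the lexicographically largest item it has seen, so all agents end with the same item.
\item \textsc{Scatter} lasts 16 windows and acts on integer vectors $z_i$. Coordinate $c$ of $z_i$ is represented by that many positive or negative tokens of color $c$. Each agent also creates $A$ neutral tokens of each color. In round $t$, every token at $j$ moves independently to $i$ with probability $(W_t)_{ij}$. Only token counts are stored and sent. At the end, $z_i$ is the positive count minus the negative count, and $\hat w_i$ is the number of neutral tokens at $i$ divided by $Ad$. The neutral tokens are then discarded.
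\end{itemize}

Algorithm~\ref{alg:add} adds arbitrary integer vectors $a_i$ to the right-hand side of \eqref{eq:inv}, one binary digit at a time. Here $a_i^{(j)}$ is $a_i/2^j$ truncated toward zero, so $a_i^{(j)}-2a_i^{(j+1)}\in\{-1,0,1\}^d$. The threshold in line 6 keeps $m$ small when the $a_i$ are large but nearly cancel.

\begin{algorithm}[ht]
\textbf{Input:} Agent $i$ can recompute $a_i\in\Z^d$. The procedure updates $m$ and the $r_i$.\\[2pt]
1. By \textsc{Flood}, find the least $J\ge0$ with $|a_i|\le2^J$ for all $i$\\
2. \textbf{for} $j=J,J-1,\dots,0$ \textbf{do}\\
3. \hspace*{5mm}$z_i\gets a_i^{(J)}$ if $j=J$, and $z_i\gets2z_i+a_i^{(j)}-2a_i^{(j+1)}$ otherwise; if $j=0$, also $z_i\gets z_i+r_i$\\
4. \hspace*{5mm}\textsc{Scatter}\\
5. \hspace*{5mm}Agents with $\hat w_i\ge1$ propose $\rd{z_i/\hat w_i}$; \textsc{Flood} selects one proposal $v$\\
6. \hspace*{5mm}\textbf{if} $|v|>A/2$ \textbf{then} $z_i\gets z_i-v$ and $m\gets m+2^jv$\\
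7. \hspace*{5mm}\textsc{Scatter}\\
8. $r_i\gets z_i$
\caption{\textsc{Add}$(a_i)$}\label{alg:add}
\end{algorithm}

Algorithm~\ref{alg:tt} alternates descent steps with refinements of the accuracy. The superscript ``old'' refers to the preceding call of \textsc{Add}. Line 5 rounds the model to a grid proportional to the gradient norm, which frees the bits that $m$ occupies. Line 1 reduces the initial gradients modulo a fixed number, so that even the start-up time is bounded independently of the heterogeneity.

\begin{algorithm}[ht]
\textbf{Input:} $x=m=r_i=0$. The accuracy $\theta$ is the least $2^\ell\epsilon\ge\sqrt{L\Delta}$ with integer $\ell\ge0$. The modulus $M$ is the least power of two that is at least $256A\sqrt d$.\\[2pt]
1. \textsc{Add}$(h_i\bmod nM)$, reducing $m$ modulo $M$ after each update\\
2. \textbf{loop}, with $s=\|um\|$ at the start of each pass\\
3. \hspace*{5mm}\textbf{if} $s>\theta/2$ \textbf{then} \hfill(descent)\\
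4. \hspace*{10mm}$\omega\gets$ the largest $2^k\epsilon/(L\sqrt d)$, $k\in\Z$, that is at most $s/(20L\sqrt d)$\\
5. \hspace*{10mm}$x\gets\omega\rd{(x-um/(4L))/\omega}$; \ \textsc{Add}$(h_i-h_i^{\rm old})$\\
6. \hspace*{5mm}\textbf{else if} $\theta>\epsilon$ \textbf{then} \hfill(refinement)\\
7. \hspace*{10mm}halve $\theta$ and $u$; double $m$ and $r_i$; \ \textsc{Add}$(h_i-2h_i^{\rm old})$\\
8. \hspace*{5mm}\textbf{else return} $x$
\caption{Token Tracking}\label{alg:tt}
\end{algorithm}

Several ingredients have precedents. Rikos et al.\ \cite{rikos} combine randomly routed integer mass with max-consensus for optimization, although their integers grow with the size of the local values. Alternating cancellation and doubling comes from population protocols \cite{aae}. Recomputing an old gradient is the device of SVRG \cite{svrg}, and keeping a low-precision correction to a reference is related to bit centering \cite{halp}. Recovering a small sum from residues is in the spirit of \cite{km,moniqua}.

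\section{Convergence Guarantees}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-f^*\le\Delta$ where $f^*=\inf f$, and $0<\epsilon\le\sqrt{L\Delta}$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
For every window, the product $\Phi=W_{(k+1)\tau-1}\cdots W_{k\tau}$ satisfies $0<\Phi_{ij}\le2\Phi_{il}$ for all $i,j,l$.
\end{assumption}

Individual graphs may be directed and disconnected. If each $W_t$ is doubly stochastic with $\|W_t-\mathbf{11}^\top/n\|_2\le1-\rho$, then $\tau=\lceil\rho^{-1}\log(3n)\rceil$ works. Let $\bar w\in[1,n]$ be the supremum of the row sums of products of consecutive matrices. For doubly stochastic networks, $\bar w=1$. Finally, put
\[
\zeta_0=\max_i\|\nabla f_i(0)\|,\qquad J_0=\min\Big\{\log(2nd),\ \log\big(2+\zeta_0/\sqrt{L\Delta}\big)\Big\}.
\]
The algorithm does not need to know $\zeta_0$. Proofs for this section are in Appendix~\ref{app:main}.

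\begin{theorem}[Convergence of Token Tracking]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:mix} hold and let $g_i=\nabla f_i(x)$. There is an absolute constant $C$ such that, for
\[
T=C\tau\Big(\frac{L\Delta}{\epsilon^2}+J_0\Big),
\]
the following hold with probability at least $1-3nT\exp(-\sqrt d)$.
\begin{enumerate}
\item[(a)] Within $T$ rounds, all agents return the same $x$, and $\|\nabla f(x)\|\le\epsilon$. Each agent evaluates at most two gradients per window.
\item[(b)] In every round, every agent's state has at most
\[
d\log_2\frac{L\Delta}{\epsilon^2}+Cd\log_2(2\bar w)
\]
bits, and its longest message has at most $Cd\log_2(2\bar w)$ bits.
\item[(c)] In every round, the averages of these two sizes over the agents obey the same bounds with $\bar w$ replaced by $1$.
\end{enumerate}
\end{theorem}

The heterogeneity affects only the additive term $J_0$, which never exceeds $\log(2nd)$. The leading term is the best possible for zero-respecting methods in high dimension. Two agents holding alternate links of a hard chain need $\Omega(L\Delta/\epsilon^2)$ exchanges \cite{luds,huang}, and Assumption~\ref{as:mix} allows them just one exchange per window.

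\begin{corollary}[Linear convergence]\label{cor:pl}
Suppose also that $\|\nabla f(x)\|^2\ge\frac{2L}{\kappa}(f(x)-f^*)$ for all $x$, where $\kappa\ge1$. Then the same algorithm satisfies Theorem~\ref{thm:main} with
\[
T=C\tau\big(\kappa\log(2L\Delta/\epsilon^2)+J_0\big),
\]
and with $d\log_2(\sqrt{\kappa L\Delta}/\epsilon)$ as the leading term of the state size.
\end{corollary}

\begin{corollary}[Stochastic gradients]\label{cor:sgd}
Let Assumptions~\ref{as:smooth} and~\ref{as:mix} hold. Suppose that $\nabla F_i(x;\xi)$ is unbiased, that $\|\nabla F_i(x;\xi)-\nabla f_i(x)\|\le\sigma$ almost surely, and that an agent can re-read a mini-batch given its index. Fix $p\in(0,1)$ and put $\Lambda=\log(120nL\Delta/(p\epsilon^2))$. For each call of \textsc{Add}, let $g_i$ use a fresh mini-batch of size $\lceil3200\sigma^2\Lambda/(n\theta^2)\rceil$. Then Theorem~\ref{thm:main} holds with mini-batch gradients, with failure probability increased by $p$, and with
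\[
T=C\tau\Big(\frac{L\Delta}{\epsilon^2}\log(2n)+J_0\Big).
\]
Each agent draws $O\big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2\Lambda}{n\epsilon^4}\big)$ distinct samples.
\end{corollary}

The next result shows that the leading term in Theorem~\ref{thm:main}(b) is the cost of the model itself.

\begin{proposition}[Lower bounds]\label{prop:lower}
Consider any algorithm in which agent 1 outputs an $\epsilon$-stationary point with probability at least $1/2$. The output may depend on its final state, on $f_1$, and on random bits independent of the losses.
\begin{enumerate}
\item[(a)] If $n\ge2$ and the algorithm works for all losses satisfying Assumption~\ref{as:smooth}, then agent 1 needs a state of at least $d\log_2(L\Delta/(8\epsilon^2))-2$ bits.
\item[(b)] Let $n=2$, and require success only on losses that also satisfy the PL condition with $\kappa=2$. If agent 1 receives $N$ messages of at most $b$ bits on a fixed schedule, then $N(b+1)\ge d\log_2(\sqrt{L\Delta}/\epsilon)-1$.
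\end{enumerate}
\end{proposition}

With one exchange per window, part (b) shows that messages of $\Omega(d)$ bits are necessary for the rate of Corollary~\ref{cor:pl} when $\kappa=2$ and $\epsilon\to0$.

\section{Acceleration on Fixed Graphs}

On a fixed undirected graph, the optimal dependence on the spectral gap is $\rho^{-1/2}$ \cite{sunhong,luds}, which random walks do not attain. We now obtain it with integer messages and without flooding. As in GUT, agents send only increments. They store differences from their neighbors in place of copies.

Let the graph be connected with maximum degree $D$. Orient its edges arbitrarily, and let $B$ be the signed incidence matrix. Let $\rho$ be the spectral gap of $W=I-B^\top B/(4D)$. For $Z=(z_1,\dots,z_n)$, write $\|Z\|^2=\avg|z_i|^2$ and $Z_\perp=(z_i-\bar z)_i$. Proofs are in Appendix~\ref{app:fixed}.

\subsection{Average Consensus Task}

The procedure \textsc{Wave} runs epochs of $1,2,4,\dots,2^{\ell-1}$ steps, where $\ell$ is the least integer with $2^\ell\ge10/\sqrt\rho$. Each edge $e=(i,j)$ has a register $p_e\in\Z^d$, which is reset to zero at the start of every epoch. In one step, every edge transfers
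\begin{equation}
\phi_e=\operatorname{round}\Big(\frac{z_i-z_j+p_e}{4D}\Big)
\end{equation}
from $z_i$ to $z_j$. Each coordinate is rounded independently and without bias to an adjacent integer. Then $p_e\gets p_e+z_i-z_j$, using the new values. Agent $i$ stores $p_e$ and $z_i-z_j$. A step takes two rounds, one to send $\phi_e$ and one to send the increments of the $z_i$.

\begin{lemma}\label{lem:wave}
For integer input $Z$, \textsc{Wave} takes $O(\rho^{-1/2})$ rounds and preserves $\sum_iz_i$ exactly. Its output $Z'$ satisfies
\[
\E\|Z'_\perp\|^2\le\tfrac1{100}\|Z_\perp\|^2+2D .
\]
At every intermediate step, the current values satisfy
\[
\E\Big[\avg|z_i-\bar z|^2+\frac1{4Dn}\sum_e|p_e|^2\Big]\le\|Z_\perp\|^2+2D .
\]
\end{lemma}

Randomized rounding of first-order diffusion is well understood \cite{sauerwald}. For accelerated diffusion \cite{mgs,akbari}, the rounding-error bounds known to us grow with $1/\rho$. In \textsc{Wave}, a mode with Laplacian eigenvalue $\lambda$ receives noise of variance $O(D\lambda)$ and loses a fraction $\lambda$ of its energy per step. The dependence on the gap therefore cancels.

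\subsection{Decentralized Learning Results}

In this subsection, set $u=\epsilon/\sqrt{12Dd}$ and $\eta=1/(2L)$. Agent $i$ holds integer vectors $X_i$ and $Y_i$, and its model is $x_i=\eta uX_i$. Put $H_i^k=\rd{\nabla f_i(x_i^k)/u}$.

Start from $X^0=0$, and choose the least $J\ge0$ with $2^J\ge\zeta_0/(u\sqrt d)+1$. Let $H^{(j)}$ be $H^0/2^j$ truncated toward zero. To compute $Y^0$, set $Y\gets\textsc{Wave}(H^{(J)})$, and then $Y\gets\textsc{Wave}(2Y+H^{(j)}-2H^{(j+1)})$ for $j=J-1,\dots,0$. Afterwards, iterate
\begin{equation}\label{eq:fixed}
X^{k+1}=\textsc{Wave}(X^k-Y^k),\qquad Y^{k+1}=\textsc{Wave}(Y^k+H^{k+1}-H^k).
\end{equation}
Agent $i$ remembers its displacement from $X_i^k$ and recomputes $H_i^k$. It sends each injected digit and each $H_i^{k+1}-H_i^k$ to its neighbors, who update their stored differences.

\begin{theorem}[Accelerated rate]\label{thm:fixed}
Let Assumption~\ref{as:smooth} hold, with exact gradients and known $\zeta_0$. After $K=\lceil8L\Delta/\epsilon^2\rceil$ iterations of \eqref{eq:fixed},
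\[
\frac1K\sum_{k<K}\E\|\nabla f(\bar x^k)\|^2\le\epsilon^2,\qquad
\frac1K\sum_{k<K}\E\avg\|x_i^k-\bar x^k\|^2=O(\epsilon^2/L^2).
\]
The total number of rounds is
\[
T=O\Big(\frac1{\sqrt\rho}\Big(\frac{L\Delta}{\epsilon^2}+\log\Big(2+\frac{\zeta_0}\epsilon\Big)\Big)\Big).
\]
On average over agents and rounds, the expected number of bits that an agent sends is $O(d)$. So is the expected number that it stores besides its model and an $O(\log T)$-bit clock. The constants depend only on $D$.
\end{theorem}

\section{Discussion and Limitations}

The auxiliary vector of a tracking method is almost entirely determined by information the agent already has. It equals the local gradient minus the global gradient, up to a small residual. The local gradient can be recomputed, and the global gradient fits in bits that the model is not using. Only the residual needs its own storage, and integer arithmetic keeps it exact.

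The results have several limitations.
\begin{itemize}
\item They concern scaling, and we report no experiments. The constants in Theorem~\ref{thm:main} are not optimized, and as proved they are too large to compete with 32-bit buffers.
\item Workspace within a round is not counted, and gradients are recomputed. Corollary~\ref{cor:sgd} needs bounded noise, which is stronger than the bounded variance assumed in \cite{gut}.
\item The agents must be synchronous and know $L$, $\Delta$, $n$ and $\tau$ or $\rho$. If only a spectral gap is known for a time-varying network, converting it to $\tau$ costs a factor $\log n$.
\item Theorem~\ref{thm:fixed} bounds average memory, not peak memory. Whether accelerated gossip admits the peak bound of Theorem~\ref{thm:main} remains open.
\end{itemize}

\section{Conclusion}

For smooth losses with exact gradients, removing data heterogeneity requires neither a second full message nor a second full buffer. In high dimension, on doubly stochastic networks that may be directed and time-varying, Token Tracking attains the optimal leading round complexity with $O(d)$-bit messages. Its memory is within $O(d)$ bits of the size of the answer. On fixed graphs of bounded degree, the accelerated rate is also attainable with $O(d)$ extra bits on average.

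\appendix

\section{Convergence Rate Proof}\label{app:main}

Fix $\delta=10^{-3}$ and $A=2^{32}$. We may assume $\log(nT)\le\sqrt d$, since otherwise the probability bound is vacuous. Counters of $O(\log nT)$ bits are then absorbed in $O(d)$.

\subsection{Coding and Concentration}

\begin{lemma}\label{lem:code}
Let $v\in\Z^d$ and $k=\lceil\log_2(1+|v|)\rceil$. Then $v$ has a self-delimiting code of length at most $d\log_2(1+|v|)+4d+O(\log(k+2))$.
\end{lemma}

\begin{proof}
Use a Golomb--Rice code. First write $k$. For each coordinate, write its sign, the $k$ low bits of its absolute value, and the remaining quotient in unary with a stop bit. The quotients sum to at most $\|v\|_1/2^k\le d$, so the coordinates use at most $d(k+3)$ bits.
\end{proof}

\begin{lemma}\label{lem:conc}
Condition on the start of a \textsc{Scatter}. Fix a round, an agent and one of the three token types. Let $N\in\Z^d$ be the vector of counts and $q=\E N$. With probability at least $1-\exp(-\sqrt d)$,
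\begin{equation}\label{eq:conc}
|N-q|\le5\big(\sqrt{|q|}+1\big).
\end{equation}
\end{lemma}

\begin{proof}
We use the following case of the Klein--Rio inequality \cite{kr}. Let $S$ be a sum of independent centered random vectors of norm at most $1$, and put $V=2\E\|S\|+\sup_{\|y\|=1}\operatorname{Var}\langle y,S\rangle$. Then
\[
\Pr(\|S\|\ge\E\|S\|+t)\le\exp\big(-t^2/(2V+3t)\big).
\]
Tokens move independently, so this applies to $S=N-q$. Each coordinate of $N$ has variance at most its mean. Hence $\E\|S\|\le\sqrt{\|q\|_1}\le\sqrt{d|q|}$, and the supremum is at most $\|q\|_\infty\le\sqrt d\,|q|$. Thus $V\le\sqrt d(\sqrt{|q|}+1)^2$.

For $t=(2V\sqrt d)^{1/2}+3\sqrt d$, the tail is at most $\exp(-\sqrt d)$, and
\[
\E\|S\|+t\le\sqrt d\,\big(\sqrt{|q|}+\sqrt2(\sqrt{|q|}+1)+3\big)\le5\sqrt d\,\big(\sqrt{|q|}+1\big).\qedhere
\]
\end{proof}

From now on, we work on the event that \eqref{eq:conc} holds for all agents and types during the first $T$ rounds. It has probability at least $1-3nT\exp(-\sqrt d)$.

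\subsection{Analysis of \textsc{Scatter} and \textsc{Add}}

\begin{lemma}\label{lem:scatter}
Suppose that \textsc{Scatter} starts from $z_j^0$ with $\avg|z_j^0|\le12A$. It preserves $\bar z$, and there are $w_i\in(0,\bar w]$ with $\sum_iw_i=n$ such that at the end
\begin{equation}\label{eq:scatter}
|z_i-w_i\bar z|\le\delta A(1+w_i),\qquad|\hat w_i-w_i|\le\delta(1+w_i).
\end{equation}
Throughout, the count vectors of each type satisfy $\avg|N_i|=O(A)$ and $\max_i|N_i|=O(\bar w(A+\max_j|z_j^0|))$.
\end{lemma}

\begin{proof}
Tokens are conserved, so $\bar z$ is preserved. Let $\Phi=\Phi_{16}\cdots\Phi_1$ be the product of the window matrices, and let $w_i$ be its row sums.

Call the maximum minus the minimum of a vector its oscillation. By Assumption~\ref{as:mix}, the oscillation of a row of $\Phi_{16}$ is at most its minimum. Every column of a window matrix is a probability vector that dominates half of the first column. Multiplying a row vector on the right by such a matrix therefore at least halves its oscillation, and does not decrease its minimum. Hence $|\Phi_{ij}-w_i/n|\le2^{-15}w_i/n$, and
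\[
|\E z_i-w_i\bar z|\le12\cdot2^{-15}Aw_i\le\delta Aw_i/2 .
\]
The mean count vector of each sign has norm $|q|\le\sum_j\Phi_{ij}|z_j^0|\le24Aw_i$. By \eqref{eq:conc},
\[
|z_i-\E z_i|\le10\big(\sqrt{24Aw_i}+1\big)\le(25\sqrt A+10)(1+w_i)\le\delta A(1+w_i)/2 .
\]
The neutral counts have mean $Aw_i\mathbf 1$, so $|\hat w_i-w_i|\le5(\sqrt{Aw_i}+1)/A\le\delta(1+w_i)$.

At an intermediate round, let $\Psi$ be the product of the matrices so far. Then \eqref{eq:conc} gives $|N_i|=O(1+\sum_j\Psi_{ij}(A+|z_j^0|))$. The columns of $\Psi$ sum to $1$ and its rows sum to at most $\bar w$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:add}
Suppose that \textsc{Add} starts with $\avg|r_i|\le2A$ and $\max_i|r_i|\le4A\bar w$.
\begin{enumerate}
\item[(a)] It takes $O(J+1)$ windows and increases $nm+\sum_ir_i$ by exactly $\sum_ia_i$. It ends with $\avg|r_i|\le A$ and $\max_i|r_i|\le2A\bar w$.
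\item[(b)] Each message, and each register other than $m$, takes $O(d\log(2\bar w))$ bits. On average over agents, these registers and the longest message take $O(d)$ bits.
\item[(c)] After line 6 at a level $j\ge1$, the total $I$ added to $m$ lies in $2^j\Z^d$ and satisfies $|I-\bar a|\le2^jA$ and $|I|\le4|\bar a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
A window matrix has positive entries, so \textsc{Flood} reaches every agent. We show by induction that each level ends with $\avg|z_i|\le A$. After line 3, $\avg|z_i|\le2A+1+2A\le5A$. After line 4, \eqref{eq:scatter} gives $\avg|z_i|\le|\bar z|+2\delta A\le6A$.

Since $\sum_i\hat w_i=n$, some agent makes a proposal. For any such agent, \eqref{eq:scatter} gives $(1-\delta)(1+w_i)\le1+\hat w_i\le2\hat w_i$. Therefore
\[
|z_i-\hat w_i\bar z|\le\delta(1+w_i)(A+|\bar z|)\le18\delta A\hat w_i,\qquad\text{and so}\qquad|v-\bar z|\le A/50 .
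\]
Whichever branch line 6 takes, afterwards $|\bar z|\le0.52A$ and $\avg|z_i|\le12A$. Line 7 then gives $|z_i|\le0.52Aw_i+\delta A(1+w_i)$. This is at most $2A\bar w$, and its average is at most $A$, which completes the induction.

These bounds and Lemma~\ref{lem:scatter} show that every register other than $m$ has norm $O(A\bar w^2)$, and average norm $O(A)$. A token message consists of some of the sender's tokens, and proposals have norm at most $6A$. Lemma~\ref{lem:code} now gives (b).

At levels $j\ge1$, every line preserves the identity
\[
nI=2^j\sum_i\big(a_i^{(j)}-z_i\big).
\]
At level $0$ it becomes $nI=\sum_i(a_i+r_i-z_i)$, with the old $r_i$. This proves (a).

For $j\ge1$, the identity gives $|I-\bar a|\le2^j(1+0.52A)\le2^jA$. If no update has occurred, then $I=0$. Otherwise, let $j_1\ge j$ be the level of the first update. Just before it, $\bar z=\avg a_i^{(j_1)}$ and $|\bar z|\ge0.48A$. Hence $|\bar a|\ge2^{j_1}(0.48A-1)\ge0.4\cdot2^jA$, and $|I|\le|\bar a|+2^jA\le4|\bar a|$.
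\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

To cover Corollary~\ref{cor:sgd} as well, we assume only that the new gradients in each call satisfy
\begin{equation}\label{eq:oracle}
\|\bar g-\nabla f(x)\|\le\theta/40,\qquad\max_i\|g_i-\nabla f_i(x)\|\le\nu\theta .
\end{equation}
For exact gradients, $\nu=0$. All decisions depend on common variables, so the agents stay in agreement. Since $A$ is an absolute constant, we now absorb it in $O(\cdot)$.

\paragraph{Initialization.}
We have $\|\nabla f(0)\|\le\sqrt{2L\Delta}\le\sqrt2\,\theta$, so $|\bar h|\le116A$. Let $I$ be the total that line 1 of Algorithm~\ref{alg:tt} would add to $m$ without the reductions modulo $M$. These reductions affect no other register.

Since $a_i\equiv h_i\pmod{nM}$, we have $\bar a-\bar h\in M\Z^d$. At the end, $I=\bar a-\bar r$ by Lemma~\ref{lem:add}. Thus $\bar h-\bar r$ is an integer vector congruent to $I$ modulo $M$. Its coordinates are at most $117A\sqrt d<M/2$ in absolute value, so it equals the centered residue $m$. This establishes \eqref{eq:inv}. Lemma~\ref{lem:add}(a) shows that both branches of the loop preserve it. Consequently, at the start of each pass,
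\begin{equation}\label{eq:err}
\|um-\nabla f(x)\|\le u\sqrt d\,(A+\tfrac12)+\theta/40\le\theta/20 .
\end{equation}

\paragraph{Descent.}
If $s\le\theta/2$, then $\|\nabla f(x)\|\le0.55\,\theta$. In particular, the returned point is $\epsilon$-stationary.

If $s>\theta/2$, the error in \eqref{eq:err} is at most $s/10$. The rounding in line 5 moves the model by at most $s/(40L)$. The new model $x^+$ therefore satisfies $\|x^+-x\|\le11s/(40L)$, and smoothness gives
\begin{equation}\label{eq:descent}
f(x^+)-f(x)\le-\frac{0.9s^2}{4L}+\frac{1.1s^2}{40L}+\frac L2\Big(\frac{11s}{40L}\Big)^2\le-\frac{s^2}{7L}.
\end{equation}
Hence $\sum s^2\le7L\Delta$, where the sum is over descent steps. Each such step has
\begin{equation}\label{eq:scales}
\epsilon/2<s\le2\sqrt{L\Delta},\qquad\|\nabla f(x)\|\ge0.9s,\qquad\|\nabla f(x^+)\|\le1.375s .
\end{equation}
The upper bound on $s$ uses $\|\nabla f(x)\|^2\le2L(f(x)-f^*)\le2L\Delta$. The total distance traveled is at most $\sum s/L\le\frac2{L\epsilon}\sum s^2$. So every model has norm at most
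\[
R=14\Delta/\epsilon .
\]

\paragraph{Rounds.}
In the first call, $|a_i|\le\min\{nM,|h_i|\}$, so it takes $O(J_0+\log(2+\nu))$ windows. After a refinement, $|a_i|=O(1+\nu)$, so the call takes $O(\log(2+\nu))$ windows. After a descent step, smoothness of $f_i$ gives
\[
|a_i|\le\frac{L\|x^+-x\|+2\nu\theta}{u\sqrt d}+1=O(s/\theta+\nu).
\]
Since $s/\theta>1/2$, this call takes $O((s/\theta)^2\log(2+\nu))$ windows. There are $\ell\le1+\frac12\log_2(L\Delta/\epsilon^2)$ refinements. The total number of windows is therefore
\begin{equation}\label{eq:windows}
O\Big(J_0+\log(2+\nu)\Big(1+\ell+\sum_{\text{descent}}\frac{s^2}{\theta^2}\Big)\Big).
\end{equation}
Using $\theta\ge\epsilon$ and $\sum s^2\le7L\Delta$ gives the round bound. An agent evaluates its two gradients only in lines 1 and 3 of Algorithm~\ref{alg:add}, and these evaluations are at least one window apart. This proves (a).

\paragraph{Memory.}
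By Lemma~\ref{lem:add}(b), it remains to count $m$, the model, and the information needed to recover the previous model. All exponents, indices and code headers take $O(\log nT)$ bits. There are three cases.

\emph{First call.} Here $x=0$. After line 6 at level $j$, the reduced $m$ lies in $2^j\Z^d$ because $M$ is a power of two. A centered residue is coordinatewise the smallest representative, so
\[
|m|\le|I-\bar a+\bar h|\le2^jA+116A .
\]
We store $m/2^j$, which takes $O(d)$ bits.

\emph{After a refinement.} The initial and final values of $m$ have norm $O(1)$, by \eqref{eq:err} and the refinement condition. Lemma~\ref{lem:add}(a) then gives $|\bar a|=O(1)$, and part (c) gives $|m|=O(1)$ throughout. The model is $0$ or lies on a grid of width greater than $\epsilon/(80L\sqrt d)$. It takes at most $d\log_2(1+80LR/\epsilon)+O(d)$ bits.

\emph{After a descent step.} By \eqref{eq:err} and \eqref{eq:scales}, the initial and final values of $m$ have norm $O(s/\theta)$. As in the previous case, $|m|=O(s/\theta)$ throughout. The grid width exceeds $s/(40L\sqrt d)$, so $|x^+/\omega|\le40LR/s$. The model and $m$ together take at most
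\begin{equation}\label{eq:exchange}
d\log_2\Big[\Big(1+\frac{40LR}s\Big)\Big(1+\frac s\epsilon\Big)\Big]+O(d)\le d\log_2\frac{LR}\epsilon+O(d)
\end{equation}
bits, where we used $\epsilon/2<s\le2\sqrt{L\Delta}\le2LR$.

In this last case we also store $x^+-x$. If an earlier descent step exists, let $s'$ be the value of $s$ in the most recent one. Then \eqref{eq:scales} gives $0.9s\le\|\nabla f(x)\|\le1.375s'$, so $x$ lies on a grid of width greater than $s/(62L\sqrt d)$. Otherwise $x=0$, which lies on every grid. The grids are nested and $\|x^+-x\|\le11s/(40L)$. In units of the finer grid, $x^+-x$ is thus an integer vector of norm $O(1)$, and it takes $O(d)$ bits.

Substituting $R=14\Delta/\epsilon$ proves (b) and (c). \qed

\subsection{Proof of Corollary~\ref{cor:pl}}

At the initial accuracy, $\sum s^2/\theta^2\le7$. Right after a refinement to accuracy $\theta$, we have $\|\nabla f(x)\|\le1.1\theta$, so $f(x)-f^*\le\kappa\theta^2/L$. By \eqref{eq:descent}, the descent steps at that accuracy have $\sum s^2/\theta^2\le7\kappa$. The round bound follows from \eqref{eq:windows}.

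For a descent step, let $E=f(x)-f^*$ and $E^+=f(x^+)-f^*$. Then $1.1s\ge\|\nabla f(x)\|\ge\sqrt{2LE/\kappa}$, and
\[
\|x^+-x\|\le\frac sL\le\frac{7(E-E^+)}s\le11\sqrt{\frac\kappa L}\,\big(\sqrt E-\sqrt{E^+}\big).
\]
These terms telescope, so we may take $R=11\sqrt{\kappa\Delta/L}$. This still satisfies $LR\ge\sqrt{L\Delta}$, so the memory count above applies unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:sgd}}

The mean of $k$ independent centered vectors of norm at most $\sigma$ has norm at least $t$ with probability at most $2\exp(-kt^2/(2\sigma^2))$ \cite{pinelis}. Condition on the past, and apply this to the samples of all agents with $t=\theta/40$. Apply it also to each agent's samples with $t=\sqrt n\,\theta/40$. In one call, \eqref{eq:oracle} with $\nu=\sqrt n$ then fails with probability at most $4n\exp(-\Lambda)$.

While \eqref{eq:oracle} holds, there are at most $28L\Delta/\epsilon^2$ descent steps, and at most $30L\Delta/\epsilon^2$ calls in total. A union bound gives additional failure probability at most $p$. Re-reading the mini-batches reproduces $h_i$ and $h_i^{\rm old}$ exactly, so the proof of Theorem~\ref{thm:main} applies. The round bound is \eqref{eq:windows}. The sample bound is the number of calls times the largest batch size. \qed

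\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Let $f_1=0$. For $i\ge2$, let $f_i$ be the radial Huber function centered at $a$, whose gradient points away from $a$ and has norm $\min\{L\|x-a\|,4\epsilon\}$. It is $L$-smooth, and $f(0)-f^*\le4\epsilon\|a\|$. Draw $a$ uniformly from the ball of radius $\Delta/(4\epsilon)$.

Every $\epsilon$-stationary point of $f$ lies within $2\epsilon/L$ of $a$. For fixed random bits, states of at most $S$ bits give fewer than $2^{S+1}$ possible outputs. Comparing volumes, the success probability is at most $2^{S+1}(8\epsilon^2/(L\Delta))^d$. This must be at least $1/2$.

(b) Let $f_1=0$ and $f_2(x)=\frac L2\|x-a\|^2$, with $a$ uniform in the ball of radius $2\sqrt{\Delta/L}$. Then $\kappa=2$, and a successful output lies within $2\epsilon/L$ of $a$. For fixed random bits, agent 1 sees at most $2^{N(b+1)}$ transcripts. The success probability is thus at most $2^{N(b+1)}(\epsilon/\sqrt{L\Delta})^d$. \qed

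\section{Proofs for Fixed Graphs}\label{app:fixed}

\subsection{Proof of Lemma~\ref{lem:wave}}

It suffices to treat one coordinate. Transfers preserve the sum, and there are $2^\ell-1=O(\rho^{-1/2})$ steps. We have $p=Bq$, where $q$ is the sum of the iterates produced so far in the current epoch.

Let $v\perp\mathbf1$ be a unit eigenvector of $B^\top B/(4D)$, with eigenvalue $\lambda=\sin^2\varphi\in[\rho,1/2]$. The components $\alpha=\langle v,z\rangle$ and $\beta=\langle v,q\rangle$ evolve as
\[
\alpha^+=(1-\lambda)\alpha-\lambda\beta+\varepsilon,\qquad\beta^+=\beta+\alpha^+ .
\]
Given the past, the rounding errors on the edges are independent, centered, and of variance at most $1/4$. So $\varepsilon$ has conditional mean zero and conditional variance at most $\|Bv\|^2/4=D\lambda$.

Put $\psi=\alpha+\mathrm i\beta\tan\varphi$. Direct substitution gives
\[
\psi^+=\cos\varphi\;e^{\mathrm i\varphi}\,\psi+(1+\mathrm i\tan\varphi)\,\varepsilon ,
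\]
and a reset replaces $\psi$ by its real part. Both operations are linear over the reals. We may therefore split $\psi$ into a deterministic part and a centered noise part.

Let $V$ be the second moment of the noise part, which is initially zero. Since $|1+\mathrm i\tan\varphi|^2=1/(1-\lambda)\le2$, a step gives $V^+\le(1-\lambda)V+2D\lambda$. A reset does not increase $V$. Hence $V\le2D$ at all times.

The modulus of the deterministic part never increases. An epoch of length $k$, followed by a reset, multiplies it by $\cos^k\!\varphi\,\cos(k\varphi)$. Over all epochs, the factor has modulus at most
\[
\prod_{j=0}^{\ell-1}|\cos(2^j\varphi)|=\frac{|\sin(2^\ell\varphi)|}{2^\ell\sin\varphi}\le\frac1{2^\ell\sqrt\rho}\le\frac1{10}.
\]
Summing over the $n-1$ modes and dividing by $n$ gives the first bound. The second follows in the same way, because
\[
\|z-\bar z\mathbf 1\|_2^2+\frac{\|p\|_2^2}{4D}=\sum_{\text{modes}}(\alpha^2+\lambda\beta^2)\le\sum_{\text{modes}}|\psi|^2 .
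\]
\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Put $c=2D$ and $U=u^2d=\epsilon^2/(6c)$, and define
\[
\mathcal X_k=\E\|X_\perp^k\|^2,\qquad\mathcal Y_k=\E\|Y_\perp^k\|^2,\qquad\mathcal S_k=\mathcal X_k+\mathcal Y_k,\qquad\mathcal M_k=\E|\bar Y^k|^2 .
\]

\paragraph{Initialization.}
By Lemma~\ref{lem:wave}, each start-up phase maps the expected squared disagreement $\mathcal Y$ to at most $(8\mathcal Y+2)/100+c$. It therefore stays below $2c$, and $\mathcal S_0\le2c$. At level $j$, conservation gives $\bar Y=\bar H^{(j)}$. Hence $\bar Y^0=\bar H^0$, and \eqref{eq:fixed} yields $\bar Y^k=\bar H^k$ for all $k$.

\paragraph{Consensus error.}
Lemma~\ref{lem:wave} gives $\mathcal X_{k+1}\le0.02\,\mathcal S_k+c$. Since $\eta L=1/2$, smoothness gives $\|H^{k+1}-H^k\|\le\frac12\|X^{k+1}-X^k\|+1$. The mean of $X^{k+1}-X^k$ is $-\bar Y^k$, so
\begin{equation}\label{eq:dH}
\E\|H^{k+1}-H^k\|^2\le\tfrac12\mathcal M_k+\mathcal X_{k+1}+\mathcal X_k+2 .
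\end{equation}
Also $\mathcal Y_{k+1}\le0.02(\mathcal Y_k+\E\|H^{k+1}-H^k\|^2)+c$. Combining these estimates gives $\mathcal S_{k+1}\le0.05\,\mathcal S_k+0.01\mathcal M_k+3c$, and hence
\begin{equation}\label{eq:S}
\sum_{k<K}\mathcal S_k\le0.02\sum_{k<K}\mathcal M_k+4cK .
\end{equation}

\paragraph{Descent.}
Let $y^k=u\bar Y^k$, so that $\bar x^{k+1}=\bar x^k-\eta y^k$. Since $\bar Y^k=\bar H^k$,
\[
\|y^k-\nabla f(\bar x^k)\|^2\le U\big(\tfrac12\|X_\perp^k\|+\tfrac12\big)^2\le\tfrac U2\big(\|X_\perp^k\|^2+1\big).
\]
Smoothness of $f$ gives
\[
f(\bar x^{k+1})\le f(\bar x^k)-\frac\eta2\|\nabla f(\bar x^k)\|^2-\frac\eta4\|y^k\|^2+\frac\eta2\|y^k-\nabla f(\bar x^k)\|^2 .
\]
Take expectations, sum over $k$, multiply by $2/\eta$, and insert \eqref{eq:S}. This yields
\[
\sum_{k<K}\E\|\nabla f(\bar x^k)\|^2+0.49\,U\sum_{k<K}\mathcal M_k\le4L\Delta+3cUK\le\epsilon^2K .
\]
This is the gradient bound. Together with \eqref{eq:S}, it also gives $\sum_{k<K}(\mathcal M_k+\mathcal S_k)=O(K)$. The consensus bound follows from $\E\avg\|x_i^k-\bar x^k\|^2=\eta^2U\mathcal X_k$.

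\paragraph{Rounds and bits.}
There are $J+1+2K$ calls of \textsc{Wave}, which gives $T$.

Besides its model, an agent stores $Y_i$, its displacement, its edge differences and its registers $p_e$. It sends transfers, increments and gradient differences. By Lemma~\ref{lem:wave} and \eqref{eq:dH}, throughout iteration $k$ each such vector $v$ has $\E\avg|v|^2=O(1+\mathcal S_k+\mathcal M_k)$. At start-up level $j$, the corresponding bound is $O(1+4^{-j}\mathcal M_0)$, because $|\bar Y|\le2^{-j}|\bar H^0|+1$.

By Lemma~\ref{lem:code}, a vector $v$ takes $O(d(1+|v|^2))$ bits. The second-moment bounds sum to $O(J+1+K)$ over all calls, and all calls have the same length. The average number of bits is therefore $O(d)$. \qed

\end{document}
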